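\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Mixtures of Unknown Symmetric Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning the centers of a mixture of $k$ distributions in $\R^d$ from $N$ samples. Each component is symmetric about its center and has covariance at most $\sigma^2I$. The components are otherwise unknown and may all be different. Clustering algorithms locate such centers only up to an error that does not vanish with $N$. We show that whether this error can be removed depends on an arithmetic quantity: the length $\Delta$ of the shortest nontrivial integer combination of the centers whose coefficients sum to zero.

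For equal weights, $\Delta\ge C\sigma\sqrt k$ makes the centers identifiable and estimable at the rate $\sigma\sqrt{dk/N}$, which is optimal even for labeled Gaussian data. This threshold is sharp up to the constant $C$, and no amount of pairwise separation can replace it. In particular, almost every configuration of centers is identifiable at small noise when $k\le d+1$. When $k\ge d+2$, almost every configuration fails to be identifiable, for some choice of components, at every noise level.

Our estimator is a streaming version of Lloyd's heuristic that assigns each point to a \emph{mirror image} of a current center. When the separation also holds for real combinations of unit norm, it attains the optimal rate in one pass. After a polynomial-time initialization it uses $O(dk)$ time per point and $O(dk)$ space.
\end{abstract}

\section{Introduction}
Estimating the centers of a mixture is a basic task in unsupervised learning, and the shapes of the clusters are rarely known in advance. Two kinds of methods are in use. Likelihood methods such as EM can be consistent, but they need a model for the components. Geometric methods such as Lloyd's heuristic need no model, but they misassign a fixed fraction of the points and so converge to biased centers. Raghunathan, Krishnaswamy and Jain \cite{rkj} quantify this contrast for streaming Gaussian data. Their bound for Lloyd's updates has a vanishing bias term, a vanishing variance term and a persistent approximation term. For two Gaussians they remove the last term by using the Gaussian density.

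For arbitrary components some error must persist, since a little mass can be moved from one component to another. The classical shape-free assumption for ruling this out is \emph{symmetry} \cite{bmv,hwh}. However, the known identifiability results under symmetry concern at most three components on the line. They also need all components to have the same shape, or one of two components to be known or parametric; see the survey \cite{xyy}. This leaves a basic question open: \emph{when can the centers of $k$ different, unknown, symmetric distributions in $\R^d$ be learned to arbitrary accuracy, and at what rate?}

{\bf Our Results.} We determine the separation threshold and the optimal rate. Take equal weights for this summary. Let $\Delta$ be the infimum of $\|\sum_ja_j\mu_j\|$ over nonzero integer vectors $a$ with $\sum_ja_j=0$, where the $\mu_j$ are the centers. Pairwise separation controls only the combinations $\mu_i-\mu_j$.

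{\bf (a)} If $\Delta\ge C\sigma\sqrt k$, the centers are identifiable and can be estimated with average error $O(\sigma\sqrt{dk/N})$. We need no density and no moment beyond the second.
{\bf (b)} If the same bound holds for real unit vectors $a$ with zero sum, a one-pass polynomial-time algorithm attains this rate. Its error has a bias term and a variance term, and no approximation term.
{\bf (c)} For every $k\ge3$, identifiability can fail with $\Delta\ge c\sigma\sqrt k$. It also fails, for suitable components, on \emph{every} configuration in which some nonzero combination has length at most $\sigma$. An example is the three centers $-L,0,L+\sigma$ on the line, however large $L$ is. For generic centers this gives a transition between $k=d+1$ and $k=d+2$.

{\bf Technical Challenges.} We follow the method of \cite{rkj}: seed the centers from a small sample, show that a single-point Lloyd update contracts in expectation near the truth, and keep the iterates there by a martingale argument. The difficulty is to make the truth an exact fixed point without knowing the components. The update of center $i$ must average to zero over the points of \emph{every} cluster, so we make it an odd function about all $k$ centers at once. Two point reflections compose to a translation, so such a function is periodic under twice the lattice generated by the differences of the centers. If this lattice has no short vector, there is room for a periodic function that agrees with Lloyd's update near each center. If it has a short vector, mass can be passed from component to component along a chain of reflections, and this hides a displacement of the centers.

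{\bf Related Work.} For a common symmetric shape on the line, Bordes, Mottelet and Vandekerkhove \cite{bmv} and Hunter, Wang and Hettmansperger \cite{hwh} give conditions for identifiability with $k\le3$. Root-$N$ estimators appear in \cite{hwh,bv}. One unknown symmetric component mixed with a known one is treated in \cite{bdv,ms}; the second of these papers uses odd estimating functions, as we do. Xiang, Yao and Yang \cite[Section 2.5]{xyy} raise the case of two symmetric components and the multivariate case, and suggest that the weights might not be estimable at the parametric rate. Other work on nonparametric mixtures uses independence between coordinates \cite{amr,khy} or separation between the component distributions \cite{adxr}.

Clustering without a parametric model is studied in \cite{dhks,kk,as}. For components of bounded covariance and equal weights, polynomial-time clustering is possible at the optimal pairwise separation $\Theta(\sigma\sqrt k)$ \cite{dkklt,dklp}. The guarantee of \cite{dklp} for each center is an error of $O(\sigma)$, whatever the sample size. We use that algorithm to obtain our seeds.

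{\bf Paper Outline.} Sections~\ref{sec:setup} and~\ref{sec:algo} give the model, the algorithm and the results. Sections~\ref{sec:analysis} and~\ref{sec:init} analyze the updates and the seeds. Section~\ref{sec:block} treats lattice separation, and Section~\ref{sec:lower} proves the impossibility results from two lemmas established in the appendix.

\section{Setup and Notation}\label{sec:setup}
Let $k\ge2$. The samples are independent copies of
\begin{equation}\label{eq:model}
x=\mu_J+Z_J,\qquad \Pr[J=j]=w_j>0,\qquad Z_j\stackrel{d}{=}-Z_j,\qquad \E[Z_jZ_j^\top]\preceq\sigma^2I,
\end{equation}
where $J$ is independent of $Z_1,\dots,Z_k$. We call \eqref{eq:model} a \emph{representation} of the law of $x$, with parameters $(w,\mu)$. Our algorithms know $k$, $\sigma$ and a number $0<\alpha\le\min_jw_j$. Note that $k\alpha\le1$.

We write $\theta=(\theta_1,\dots,\theta_k)$ for an estimate of $\mu$, and $e_i=\theta_i-\mu_i$ for its errors. Norms are Euclidean, with $\|\theta\|^2=\sum_i\|\theta_i\|^2$. All estimation guarantees hold after a relabeling of the centers, which is fixed at initialization.

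{\bf Center Separation.} Let $H=\{a\in\R^k:\sum_ja_j=0\}$ and $\Lambda(\theta)=\{\sum_ja_j\theta_j:a\in H\cap\Z^k\}$. The \emph{lattice separation} and the \emph{spectral separation} are
\[
\Delta(\theta)=\inf_{a\in H\cap\Z^k,\ a\ne0}\Big\|\sum_ja_j\theta_j\Big\|,
\qquad
s(\theta)=\min_{a\in H,\ \|a\|=1}\Big\|\sum_ja_j\theta_j\Big\|.
\]
Clearly $s(\theta)\le\Delta(\theta)\le\min_{i\ne j}\|\theta_i-\theta_j\|$. For a regular simplex the three quantities agree up to a factor $\sqrt2$. If $\Delta(\theta)>0$, then $\Lambda(\theta)$ is discrete and has rank $k-1$, so the $\theta_j$ are affinely independent. By Cauchy--Schwarz,
\begin{equation}\label{eq:perturb}
s(\theta)\ge s(\mu)-\|\theta-\mu\|.
\end{equation}
Throughout, $K\ge30$ is an absolute constant, fixed in Section~\ref{sec:init}, and
\[
r=K\sigma/\sqrt\alpha,\qquad \beta=\sigma^2/r^2,\qquad\text{so that}\quad k\beta\le\beta/\alpha\le1/900.
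\]

\section{Algorithm and Main Results}\label{sec:algo}
Reflecting $\theta_i$ repeatedly through the current centers produces its set of \emph{mirror images}
\[
O_i=\theta_i+2\Lambda(\theta).
\]
These are the points $\sum_ja_j\theta_j$ with $a\in\Z^k$ and $\sum_ja_j=1$ for which $a_i$ is the only odd entry. When a sample $x$ falls near some $p\in O_i$, we move $\theta_i$ in the direction $x-p$. For $p=\theta_i$ this is the usual Lloyd update.

Nearness is measured after applying the orthogonal projection $\Pi$ onto the span of $\Lambda(\theta)$. As in redescending M-estimation \cite{hampel}, we taper the update, using
\[
\varphi(u)=\min\{1,\max\{0,3-u/r\}\}.
\]

\begin{algorithm}[H]
\caption{{\sf MirrorKmeans}$(N,N_0,\delta)$}\label{alg:stream}
\begin{algorithmic}[1]
\STATE Set $t_0=\lceil300(1+\alpha d)/(\alpha^2\delta)\rceil$ and $\eta_t=2/(\alpha(t+t_0))$.
\STATE Set $\theta$ to the seeds computed from the first $N_0$ samples (Section~\ref{sec:init}).
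\FOR{$t=1$ to $N$}
\STATE Receive the next sample $x$. Halt if the $\theta_j$ are affinely dependent.
\STATE Write the projection of $x$ onto the affine hull of $\theta$ as $\sum_jc_j\theta_j$, with $\sum_jc_j=1$.
\STATE Round each $c_j$ to a nearest integer $a_j$, and set $p=\sum_ja_j\theta_j$.
\IF{$\sum_ja_j=1$ and $a$ has exactly one odd entry $a_i$}
\STATE $\theta_i\leftarrow\theta_i+\eta_t\,\varphi(\|\Pi(x-p)\|)\,(x-p)$
\ENDIF
\ENDFOR
\STATE Output $\theta$.
\end{algorithmic}
\end{algorithm}

Fix $\delta\in(0,1/2)$. Let $N_0=\lceil C(d\log d+\log\frac1{\alpha\delta})/\alpha^2\rceil$ for a large absolute constant $C$, and let $\theta^t$ be the iterate after step $t$.

\begin{theorem}\label{thm:main}
Suppose $s(\mu)\ge9r$. There is an event $\mathcal E$ of probability at least $1-2\delta$ such that, for every $N\ge1$, Algorithm~\ref{alg:stream} satisfies
\[
\E\Big[\one_{\mathcal E}\sum_i\|\theta_i^N-\mu_i\|^2\Big]\le
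\underbrace{\frac{r^2t_0^2}{4N^2}}_{\rm bias}+\underbrace{\frac{4\sigma^2d}{\alpha^2N}}_{\rm variance}.
\]
\end{theorem}

If running time is disregarded, lattice separation is enough.

\begin{theorem}\label{thm:lattice}
Suppose $\Delta(\mu)\ge8r$.
\begin{enumerate}
\item[(a)] Every representation \eqref{eq:model} of the law of $x$, separated or not, has the parameters $(w,\mu)$ up to relabeling.
\item[(b)] Let $n_0=\lceil10^4/\alpha^2\rceil$ and $N\ge4n_0$. There is an estimator $\hat\theta$ that uses $N_0+N$ samples, and an event $\mathcal E$ of probability at least $1-\delta$, such that
\[
\E\Big[\one_{\mathcal E}\sum_iw_i\|\hat\theta_i-\mu_i\|\Big]\le\frac{16rn_0^2}{N^2}+10\sigma\sqrt{\frac{dk}{N}}.
\]
\end{enumerate}
\end{theorem}

For the converse, let $\mu$ have distinct centers. Call $(w,\mu)$ \emph{ambiguous} if a single distribution has a representation with parameters $(w,\mu)$, and also has representations of both of the following kinds with parameters arbitrarily close to $(w,\mu)$: with the same weights and different centers, and with different weights. No estimator can be consistent for all these representations, and knowing the weights does not help.

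\begin{theorem}\label{thm:lower}
Let $k\ge3$ and let $w$ be any vector of positive weights.
\begin{enumerate}
\item[(a)] If $\Lambda(\mu)$ contains a vector $v$ with $0<\|v\|\le\sigma$, then $(w,\mu)$ is ambiguous.
\item[(b)] If $d\ge k-1$, there is a $\mu$ such that $(w,\mu)$ is ambiguous and $\Delta\ge\sigma\sqrt k/150$ on a neighborhood of $\mu$.
\end{enumerate}
\end{theorem}

For equal weights, Theorems~\ref{thm:lattice} and~\ref{thm:lower}(b) place the threshold for $\Delta$ at $\Theta(\sigma\sqrt k)$. We also obtain a dichotomy in the number of components.

\begin{corollary}
Fix positive weights $w$. The following holds for Lebesgue-almost every $\mu\in(\R^d)^k$. If $k\le d+1$, then Theorems~\ref{thm:main} and~\ref{thm:lattice} apply for all sufficiently small $\sigma$. If $k\ge d+2$, then $(w,\mu)$ is ambiguous for every $\sigma>0$.
\end{corollary}
\begin{proof}
If $k\le d+1$, almost every $\mu$ is affinely independent, so $s(\mu)>0$. For any $k$, almost every $\mu$ has differences $\mu_j-\mu_1$, $j\ge2$, that are linearly independent over $\mathbb Q$. Then $\Lambda(\mu)$ has rank $k-1$. If $k-1>d$ it cannot be discrete, so it contains arbitrarily short nonzero vectors.
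\end{proof}

{\bf Remarks.} Take $w_i=\alpha=1/k$. Even with Gaussian components and revealed labels, each center must be estimated from about $N/k$ points, with minimax error of order $\sigma\sqrt{dk/N}$. The leading terms in both upper bounds are therefore optimal up to absolute constants.

The weights can be estimated as well. Let $\tilde w$ be the barycentric coordinates of the projection of the sample mean $\bar x$ onto the affine hull of $\theta$. Then $\sum_i(\tilde w_i-w_i)\theta_i=\Pi(\bar x-\sum_iw_i\theta_i)$, and so
\[
s(\theta)\,\|\tilde w-w\|\le\|\bar x-\E x\|+\sum_iw_i\|e_i\|.
\]
By \eqref{eq:perturb}, this gives the rate $N^{-1/2}$ on $\mathcal E$ for every fixed mixture covered by either theorem. Thus the obstruction suggested in \cite{xyy} is absent under lattice separation. For generic centers with $k\ge d+2$, the weights need not even be identifiable.

{\bf Time, space, and sample complexity.} Algorithm~\ref{alg:stream} can maintain a thin QR factorization of the matrix with columns $\theta_j-\theta_1$, $j\ge2$. Each step changes this matrix by rank at most one, so it costs $O(dk)$ arithmetic operations \cite{dgks}. The updates store $O(dk)$ numbers. The initialization stores $N_0$ points and takes polynomial time, independent of $N$.

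{\bf Analysis Overview.} Theorem~\ref{thm:main} follows by conditioning on the seeds and combining the next two results.

\begin{theorem}[Streaming Update]\label{thm:update}
Suppose $s(\mu)\ge9r$ and $\|\theta^0-\mu\|\le r/2$. Then the bound of Theorem~\ref{thm:main} holds with an event $\mathcal E$ of probability at least $1-\delta$.
\end{theorem}

\begin{theorem}[Initialization]\label{thm:init}
Suppose $\|\mu_i-\mu_j\|\ge8r$ for all $i\ne j$. From $N_0$ samples one can compute $\theta^0$ and $\hat w$ in polynomial time such that, with probability at least $1-\delta$, we have $\|\theta^0-\mu\|\le r/2$ and $|\hat w_i-w_i|\le0.06\,w_i$ for all $i$.
\end{theorem}

\section{Streaming Update Analysis}\label{sec:analysis}
We first show that the expected update contracts the error near $\mu$. We then show that the iterates are unlikely ever to leave that neighborhood.

Suppose $\Delta(\theta)\ge8r$. Then the sets $O_i$ are disjoint, and any two points of their union are at least $8r$ apart. Define
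\[
\chi_i(x)=\sum_{p\in O_i}\varphi(\|\Pi(x-p)\|),\qquad
\psi_i(x)=\sum_{p\in O_i}\varphi(\|\Pi(x-p)\|)\,(x-p).
\]
Since $\varphi$ vanishes on $[3r,\infty)$, at most one pair $(i,p)$ contributes at any $x$. We write $\psi_i(x;\theta)$ when the dependence on $\theta$ matters. With $\Pi^\perp=I-\Pi$, we have for every $j$
\begin{equation}\label{eq:perp}
\Pi^\perp\psi_i(x)=\chi_i(x)\,\Pi^\perp(x-\theta_j).
\end{equation}

\begin{lemma}\label{lem:mirror}
If $\Delta(\theta)\ge8r$, the following hold for all $i,j$ and $x$.
\begin{enumerate}
\item[(i)] $\psi_i(2\theta_j-x)=-\psi_i(x)$.
\item[(ii)] $\sum_i\|\psi_i(x)\|^2\le\|x-\theta_j\|^2$.
\item[(iii)] The function $\chi_i$ is $(1/r)$-Lipschitz with values in $[0,1]$, and $\Pi\psi_i$ is $3$-Lipschitz.
\item[(iv)] If $s(\theta)\ge8r$, a step of Algorithm~\ref{alg:stream} adds $\eta_t\psi_i(x)$ to each $\theta_i$.
\end{enumerate}
\end{lemma}
\begin{proof}
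(i) For $v\in\Lambda(\theta)$ we have $2\theta_j-(\theta_i+2v)=\theta_i+2(\theta_j-\theta_i-v)$. So reflection through $\theta_j$ permutes $O_i$, and it negates the corresponding differences $x-p$.

(ii) If $p$ contributes, then either $p=\theta_j$ or $\|\Pi(x-p)\|<3r<\|\Pi(x-\theta_j)\|$. The vectors $x-p$ and $x-\theta_j$ have the same image under $\Pi^\perp$.

(iii) The function $\varphi$ is $(1/r)$-Lipschitz. The map $y\mapsto\varphi(\|y\|)y$ is the identity for $\|y\|\le2r$ and zero for $\|y\|\ge3r$. In between, its Jacobian is symmetric, with eigenvalues $\varphi(\|y\|)\in[0,1]$ and $3-2\|y\|/r\in[-3,-1]$. The summands have supports at distance at least $2r$ from each other, so summing them preserves the Lipschitz constants.

(iv) If $p$ contributes, its barycentric coordinates differ from $c$ by less than $3r/s(\theta)\le3/8$ in each entry. Rounding therefore finds $p$. If no point contributes, the algorithm makes no change.
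\end{proof}

\subsection{Error Reduction in One Step}
The next lemma is the core of both upper bounds. The disturbance that cluster $j$ causes to all the updates is a small multiple of its \emph{own} error $\|e_j\|$. In particular it vanishes when $\theta_j=\mu_j$, however many points are misassigned.

\begin{lemma}\label{lem:drift}
Suppose $\Delta(\theta)\ge8r$ and $\|e_j\|\le r$. Define $b_{ij}$ by
\[
\E\,\psi_i(\mu_j+Z_j)=-\one_{\{i=j\}}e_j+b_{ij}.
\]
Then $\sum_i\|b_{ij}\|\le13k\beta\|e_j\|$. If also $s(\theta)\ge8r$, then $\|b_{ij}\|\le2\beta\|e_j\|$ for every $i\ne j$.
\end{lemma}
\begin{proof}
Write $Z=Z_j$, $X=\mu_j+Z$ and $Y=\theta_j+Z=X+e_j$. By Lemma~\ref{lem:mirror}(i)--(ii) and the symmetry of $Z$, we have $\E\psi_i(Y)=0$. Hence $b_{ij}=\E U_i$, where
\[
U_i=\psi_i(X)-\psi_i(Y)+\one_{\{i=j\}}e_j.
\]
Define the events $F_j=\{\|\Pi Z\|>r\}$ and, for $i\ne j$, $F_i=\{\chi_i(X)+\chi_i(Y)>0\}$. Let $q_i=\Pr[F_i]$. Since $\Pi$ has rank less than $k$, Markov's inequality gives $q_j\le k\beta$.

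For $i\ne j$, on $F_i$ there is a $p\in O_i$ with $\|\Pi(Y-p)\|<4r$. Mirror images are at least $8r$ apart, so these events are disjoint and contained in $F_j$. Thus $\sum_iq_i\le2k\beta$.

Outside $F_i$, both $U_i$ and $\chi_i(X)-\chi_i(Y)$ vanish. For $i\ne j$ this is immediate. For $i=j$, both $\|\Pi(X-\theta_j)\|$ and $\|\Pi(Y-\theta_j)\|$ are then at most $2r$, where $\varphi=1$.

By \eqref{eq:perp},
\[
U_i=\big(\chi_i(X)-\chi_i(Y)\big)\Pi^\perp Z+
\Big[\Pi\psi_i(X)-\Pi\psi_i(Y)-\chi_i(X)\Pi^\perp e_j+\one_{\{i=j\}}e_j\Big].
\]
The bracket vanishes outside $F_i$, and has norm at most $5\|e_j\|$ by Lemma~\ref{lem:mirror}(iii). For the first term and any unit vector $u$, Cauchy--Schwarz gives
\[
\big|\E\big[(\chi_i(X)-\chi_i(Y))\ip{u}{\Pi^\perp Z}\big]\big|
\le\frac{\|e_j\|}{r}\sqrt{q_i}\,\sigma=\sqrt{\beta q_i}\,\|e_j\|.
\]
Therefore
\begin{equation}\label{eq:bij}
\|b_{ij}\|\le(6q_i+\beta)\|e_j\|.
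\end{equation}
Summing over $i$ proves the first claim.

Now let $s(\theta)\ge8r$ and $i\ne j$. There is a vector $u_i$ in the range of $\Pi$ with $\ip{u_i}{\sum_la_l\theta_l}=a_i$ for all $a\in H$, and $\|u_i\|\le1/(8r)$. On $F_i$, take $p$ as above. Then $\ip{u_i}{p-\theta_j}$ is an odd integer and $|\ip{u_i}{Y-p}|<1/2$, so $|\ip{u_i}{Z}|>1/2$. Chebyshev's inequality gives $q_i\le\beta/16$, and \eqref{eq:bij} proves the second claim.
\end{proof}

Put $W^2=\sum_jw_j\|e_j\|^2$. If $\Delta(\theta)\ge8r$ and $\max_j\|e_j\|\le r$, then Lemma~\ref{lem:drift} and Lemma~\ref{lem:mirror}(ii) give, for a fresh sample $x$,
\begin{equation}\label{eq:moments}
\E\psi_i(x)=-w_ie_i+\sum_jw_jb_{ij},\qquad
\E\sum_i\|\psi_i(x)\|^2\le\sum_jw_j\E\|Z_j-e_j\|^2\le\sigma^2d+W^2.
\end{equation}

\begin{lemma}\label{lem:step}
Suppose $s(\mu)\ge9r$ and $\|\theta-\mu\|\le r$. Then $\E\sum_i\ip{e_i}{\psi_i(x)}\le-\frac{59}{60}W^2$. Moreover, for $0<\eta\le1/2$,
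\[
\E\sum_i\|e_i+\eta\psi_i(x)\|^2\le(1-\alpha\eta)\|\theta-\mu\|^2+\eta^2\sigma^2d.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:perturb}, $s(\theta)\ge8r$. Cauchy--Schwarz gives $\sum_i\|e_i\|\le\sqrt{k/\alpha}\,W\le W/\alpha$ and $\sum_jw_j\|e_j\|\le W$. We apply the first claim of Lemma~\ref{lem:drift} to the terms with $i=j$ and the second to the others:
\[
\sum_{i,j}w_j\ip{e_i}{b_{ij}}\le13k\beta W^2+\frac{2\beta}{\alpha}W^2\le\frac{W^2}{60}.
\]
With \eqref{eq:moments}, this proves the first statement. Expanding the square, the expectation in the second statement is at most
\[
\|\theta-\mu\|^2-\big(\tfrac{59}{30}-\eta\big)\eta W^2+\eta^2\sigma^2d.
\]
Finally, $\frac{59}{30}-\eta\ge1$ and $W^2\ge\alpha\|\theta-\mu\|^2$.
\end{proof}

\subsection{Keeping the Iterates Close Via a Martingale}
Let $D_t=\|\theta^t-\mu\|^2$, and let $\tau$ be the first $t$ with $D_t>r^2$. As in \cite{rkj}, we stop the process when it leaves the ball. Our increments have only two moments, so we use Doob's inequality in place of a sub-Gaussian tail bound.

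\begin{lemma}\label{lem:stay}
Under the assumptions of Theorem~\ref{thm:update}, $\Pr[\tau<\infty]\le\delta$.
\end{lemma}
\begin{proof}
For $t\le\tau$, Lemma~\ref{lem:mirror}(iv) gives $D_t=D_{t-1}+2\eta_tA_t+\eta_t^2G_t$. Here $A_t=\sum_i\ip{e_i}{\psi_i(x)}$ and $G_t=\sum_i\|\psi_i(x)\|^2$ are evaluated at $\theta^{t-1}$ and the $t$-th sample. Write $\E_{t-1}$ for expectation given the past. For $t\le\tau$, Lemma~\ref{lem:step} and \eqref{eq:moments} give
\[
\E_{t-1}A_t\le0,\qquad A_t^2\le r^2G_t,\qquad \E_{t-1}G_t\le r^2(1+\alpha d).
\]
Let $S=\sum_{t\le\tau}\eta_t^2G_t$. Since $\sum_t\eta_t^2\le4/(\alpha^2t_0)$, we have $\E S\le\delta r^2/75$. The martingale
\[
M_t=\sum_{u\le\min(t,\tau)}2\eta_u(A_u-\E_{u-1}A_u)
\]
satisfies $\E M_t^2\le4r^2\E S$. By the inequalities of Doob and Markov,
\[
\Pr\Big[\sup_tM_t>r^2/4\Big]+\Pr[S>r^2/2]\le\frac{64\delta}{75}+\frac{2\delta}{75}<\delta.
\]
Outside these two events, $D_{\min(t,\tau)}\le D_0+M_t+S\le r^2$ for every $t$. Hence $\tau=\infty$.
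\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:update}]
Let $\mathcal E=\{\tau=\infty\}$ and $E_t=\E[D_t\one_{\{\tau>t\}}]$. Since $\{\tau>t\}\subseteq\{\tau>t-1\}$ and $\eta_t\le1/2$, Lemma~\ref{lem:step} gives $E_t\le(1-\alpha\eta_t)E_{t-1}+\eta_t^2\sigma^2d$. With $u=t+t_0$, it follows that
\[
u(u-1)E_t\le(u-1)(u-2)E_{t-1}+4\sigma^2d/\alpha^2.
\]
Summing over $t\le N$ yields $N^2E_N\le t_0^2r^2/4+4N\sigma^2d/\alpha^2$. The theorem follows from $\E[\one_{\mathcal E}D_N]\le E_N$ and Lemma~\ref{lem:stay}.
\end{proof}

\section{Initialization for the mirror updates}\label{sec:init}
We use the following result of Diakonikolas, Kane, Lee and Pittas, stated here for a common covariance bound.

\begin{fact}[{\cite[Definition 1.2 and Theorem 1.4]{dklp}}]\label{fact:dklp}
There are absolute constants $c_0,C_0$ with the following property. Consider a mixture with weights at least $\alpha$, covariances at most $\sigma^2I$, and means $\mu_i$ at pairwise distances greater than $C_0\sigma/\sqrt\alpha$. Draw $n\ge C_0(d\log d+\log\frac1{\alpha\delta})/\alpha^2$ samples, and let $S_i$ be those from component $i$.

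A polynomial-time algorithm returns, with probability at least $1-\delta$, disjoint sets of samples $B_1,\dots,B_m$, each of size at least $0.92\alpha n$. Their indices can be partitioned into $H_1,\dots,H_k$ so that, with $\mathcal B_i=\bigcup_{l\in H_i}B_l$,
\[
|S_i\setminus\mathcal B_i|\le0.045|S_i|,\qquad|\mathcal B_i\setminus S_i|\le0.03\alpha n,
\]
and $\|\operatorname{mean}(B_l)-\mu_i\|\le c_0\sigma\sqrt{|S_i|/|B_l|}$ for every $l\in H_i$.
\end{fact}

We fix $K=\max\{30,3c_0,C_0\}$.

\begin{proof}[Proof of Theorem~\ref{thm:init}]
Apply Fact~\ref{fact:dklp} with $n=N_0$ and failure probability $\delta/2$. By the Chernoff bound, with probability at least $1-\delta/2$ we also have $\big||S_i|-w_in\big|\le0.01w_in$ for all $i$. Assume both events occur.

For $l\in H_i$, the mean of $B_l$ is within $c_0\sigma/\sqrt{0.92\alpha}\le r$ of $\mu_i$. Grouping the sets whose means are within $2r$ of each other therefore recovers the partition $(H_i)$. Let $\theta_i^0$ be the mean of a largest set in group $i$. This set has at least $0.955|S_i|/|H_i|$ points. Since $\sum_i|H_i|=m\le1/(0.92\alpha)$,
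\[
\|\theta^0-\mu\|^2\le\frac{c_0^2\sigma^2m}{0.955}\le\frac{1.2c_0^2\sigma^2}{\alpha}\le\frac{r^2}{4}.
\]
Finally, $\hat w_i=|\mathcal B_i|/n$ lies between $0.955\cdot0.99\,w_i$ and $1.04\,w_i$.
\end{proof}

\section{Block updates under lattice separation}\label{sec:block}
When $s(\mu)$ is small, a tiny perturbation of $\mu$ can create a short lattice vector. We therefore update in blocks and project back onto the separated configurations. This suffices because Lemma~\ref{lem:drift} needs no continuity of $\psi_i$ in $\theta$. We begin with uniqueness.

\begin{proof}[Proof of Theorem~\ref{thm:lattice}(a)]
Take a second representation, with parameters $(w',\mu')$. Couple its label $J'$ with $(x,J)$, and put $\pi_{ij}=\Pr[J=i,J'=j]$.

Fix $i$. Since $\sum_j\pi_{ij}=w_i$, some $j$ has $\pi_{ij}\ge w_i(w_j'+1/k)/2$. Let $y=\E[x\mid J=i,J'=j]$. Cauchy--Schwarz, applied in each direction, gives
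\[
\|y-\mu_i\|\le\sigma\sqrt{w_i/\pi_{ij}}\le\sigma\sqrt{2k},\qquad
\|y-\mu_j'\|\le\sigma\sqrt{w_j'/\pi_{ij}}\le\sigma\sqrt{2/\alpha}.
\]
Thus $\|\mu_i-\mu_j'\|\le r$. The $\mu_i$ are at least $8r$ apart, so after relabeling $\|\mu_i-\mu_i'\|\le r$ for all $i$.

The first representation and Lemma~\ref{lem:mirror}(i) give $\E\psi_i(x;\mu)=0$. Now apply \eqref{eq:moments} and Lemma~\ref{lem:drift} to the second representation, with $\theta=\mu$. We obtain
\[
\sum_iw_i'\|\mu_i-\mu_i'\|\le13k\beta\sum_jw_j'\|\mu_j-\mu_j'\|.
\]
As $13k\beta<1$, we have $\mu'=\mu$. Both $w$ and $w'$ are then the barycentric coordinates of $\E x$, so they agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}(b)]
Let $\mathcal E$ be the event of Theorem~\ref{thm:init}, and condition on an initial sample for which it occurs. Define
\[
\mathcal G=\{\theta:\Delta(\theta)\ge8r,\ \max_i\|\theta_i-\theta_i^0\|\le r/2\},\qquad
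\|\theta\|_*=\sum_i\hat w_i\|\theta_i\|.
\]
The set $\mathcal G$ is compact, because $\Delta$ is an infimum of continuous functions. It contains $\mu$, and every $\theta\in\mathcal G$ satisfies the assumptions of \eqref{eq:moments}.

Start at any point of $\mathcal G$. Let $T$ be the largest integer with $2^{T+1}n_0\le N$. For $t=1,\dots,T$, take a block of $n_t=2^tn_0$ fresh samples and set
\[
\tilde\theta_i=\theta_i+\frac1{\hat w_in_t}\sum_{x\text{ in block }t}\psi_i(x;\theta).
\]
Then replace $\theta$ by a point of $\mathcal G$ nearest to $\tilde\theta$ in $\|\cdot\|_*$, breaking ties lexicographically. The last iterate is $\hat\theta$. (Outside $\mathcal E$, the output is arbitrary whenever a step is undefined.)

Let $L_t$ be the value of $\sum_iw_i\|e_i\|$ after block $t$. By \eqref{eq:moments},
\[
\hat w_i(\tilde\theta_i-\mu_i)=(\hat w_i-w_i)e_i+\sum_jw_jb_{ij}+\xi_i,
\]
where $\xi_i$ is the block average of $\psi_i$ minus its expectation. Since $W^2\le L_{t-1}^2/\alpha$ and $n_t\ge10^4/\alpha^2$,
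\[
\E_{t-1}\sum_i\|\xi_i\|\le\sqrt{\frac{k(\sigma^2d+W^2)}{n_t}}\le\sigma\sqrt{\frac{dk}{n_t}}+0.01L_{t-1}.
\]
Lemma~\ref{lem:drift} gives $\sum_{i,j}w_j\|b_{ij}\|\le0.015L_{t-1}$. Hence
\[
\E_{t-1}\|\tilde\theta-\mu\|_*\le0.085L_{t-1}+\sigma\sqrt{dk/n_t}.
\]
Because $\mu\in\mathcal G$, the projection at most doubles the distance to $\mu$. Also $w_i\le\hat w_i/0.94$. Therefore $\E_{t-1}L_t\le L_{t-1}/4+3\sigma\sqrt{dk/n_t}$. Starting from $L_0\le r$ and summing a geometric series, we get
\[
\E L_T\le4^{-T}r+5\sigma\sqrt{dk/n_T}.
\]
The blocks use fewer than $N$ samples, and $n_T=2^Tn_0>N/4$. This gives the stated bound.
\end{proof}

\section{Short lattice vectors hide the centers}\label{sec:lower}
Let $\Gamma$ be a lattice spanning a subspace $V$. We call a probability density $\kappa$ on $V$ \emph{flat modulo $\Gamma$} if it is even, has compact support, and $\sum_{\gamma\in\Gamma}\kappa(\cdot+\gamma)$ is constant almost everywhere. A $\Gamma$-periodic statistic cannot detect a shift of such noise along $V$. The next lemma shows that the shift can be absorbed exactly into the components.

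\begin{lemma}\label{lem:hide}
Let $a^1,\dots,a^m\in H\cap\Z^k$, and suppose that the vectors $v_l=\sum_ja^l_j\mu_j$ are linearly independent. Let $\Gamma$ be generated by $2v_1,\dots,2v_m$. Suppose $\kappa$ is flat modulo $\Gamma$ and has covariance at most $\sigma^2I/2$.

Then some distribution $P$ with a representation $(w,\mu)$ has the following property. For every $\lambda\in\R^k$ orthogonal to $a^1,\dots,a^m$ and every sufficiently small $\varepsilon>0$, it also has a representation with parameters
\[
\mu_j'=\mu_j+\varepsilon\lambda_jv_1,\qquad w_j'=w_j-\varepsilon\ip{w}{\lambda}a^1_j.
\]
\end{lemma}

In high dimension, noise with bounded covariance can be flat modulo a lattice whose nonzero vectors are all long. This is a form of the smoothing phenomenon of Micciancio and Regev \cite{mr}.

\begin{lemma}\label{lem:flat}
For every $m\ge1$ there are a full-rank lattice $\mathcal L\subset\R^m$ with no nonzero vector shorter than $\sqrt m/10$, and a density that is flat modulo $\mathcal L$ and has covariance at most $(16/\pi)I$.
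\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to meet the assumptions of Lemma~\ref{lem:hide} with $1\le m\le k-2$. Indeed, some $\lambda\ne0$ is then orthogonal to $w,a^1,\dots,a^m$, and this choice changes the centers while preserving the weights. The choice $\lambda=(1,\dots,1)$ changes the weights.

(a) Take $m=1$ and $v_1=v$, and let $\kappa$ be uniform on the segment $[-v,v]$. It is flat modulo $2v\Z$, and its variance is $\|v\|^2/3\le\sigma^2/2$.

(b) Take $m=k-2$ and embed the lattice $\mathcal L$ of Lemma~\ref{lem:flat} in $\R^d$. Let $\mu_1,\dots,\mu_m$ be a basis of $(\sigma/8)\mathcal L$. Let $\mu_{k-1}=0$, and let $\mu_k$ be orthogonal to $\mathcal L$ with length $\sigma\sqrt k$. With $v_l=\mu_l-\mu_{k-1}$ we get $\Gamma=(\sigma/4)\mathcal L$. The rescaled density of Lemma~\ref{lem:flat} is flat modulo $\Gamma$ and has covariance at most $\sigma^2I/\pi$. Moreover,
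\[
\Delta(\mu)\ge\sigma\sqrt{k-2}/80\ge\sigma\sqrt k/140.
\]
For $a\in H$ and any $\mu'$, we have $\|\sum_ja_j(\mu_j'-\mu_j)\|\le\|\sum_ja_j\mu_j\|\,\|\mu'-\mu\|/s(\mu)$. Since $s(\mu)>0$, it follows that $\Delta(\mu')\ge\sigma\sqrt k/150$ for all $\mu'$ near $\mu$.
\end{proof}

\section{Conclusions}
For mixtures of unknown symmetric distributions, exact recovery of the centers is governed by the lattice that the centers generate. With equal weights the threshold is $\Delta=\Theta(\sigma\sqrt k)$. Above it, not knowing the labels and the shapes costs only a constant factor in the leading error term, and assigning points to mirror images removes the approximation error of streaming Lloyd's updates. Two questions remain. Our polynomial-time guarantee needs spectral separation, and we do not know whether lattice separation alone permits an efficient algorithm. We also have not determined the best dependence on $\alpha$ for very unequal weights.

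\appendix
\section{Proofs from Section~\ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:hide}]
Let $V$ be the span of $\Gamma$. We regard integrable functions on $V$ as signed measures on $\R^d$. Write $\T_y$ for translation of a measure by $y$, and $\|\cdot\|_{\rm TV}$ for total variation. Let $g(x)\propto\exp(-4\|x\|_1/\sigma)$ be the product Laplace density on $\R^d$, whose covariance is $\sigma^2I/8$. Define
\[
Q=\sum_jw_j\T_{\mu_j}\kappa,\qquad Q'=\sum_jw_j\T_{\mu_j'}\kappa,\qquad P=Q*g.
\]
The noise density $\kappa*g$ is even and has covariance at most $5\sigma^2I/8$. So $P$ has a representation with parameters $(w,\mu)$, and $P$ does not depend on $\lambda$ or $\varepsilon$. Fix $\lambda$, and let $\varepsilon\in(0,1]$ tend to zero.

\emph{Step 1: writing $Q-Q'$ with lattice translations.} Put $f_j=\kappa-\T_{\varepsilon\lambda_jv_1}\kappa$. These functions are supported in a fixed compact subset of $V$, and they tend to zero in $L^1(V)$. By flatness, $\sum_{\gamma\in\Gamma}f_j(\cdot+\gamma)=0$ almost everywhere.

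Fix a bounded fundamental domain $\mathcal D$ of $\Gamma$, and let $f_{j\gamma}=f_j(\cdot+\gamma)\one_{\mathcal D}$. Then $f_j=\sum_\gamma\T_\gamma f_{j\gamma}$ and $\sum_\gamma f_{j\gamma}=0$. Consequently,
\begin{equation}\label{eq:cob}
Q-Q'=\sum_\gamma(\T_\gamma\nu_\gamma-\nu_\gamma),\qquad
\nu_\gamma=\sum_jw_j\T_{\mu_j}f_{j\gamma}.
\end{equation}
The sum runs over a finite set that does not depend on $\varepsilon$. The $\nu_\gamma$ have uniformly bounded supports, and $\|\nu_\gamma\|_{\rm TV}\to0$. Taking first moments in \eqref{eq:cob} gives
\begin{equation}\label{eq:first}
\sum_\gamma\nu_\gamma(\R^d)\,\gamma=-\varepsilon\ip{w}{\lambda}v_1.
\end{equation}

\emph{Step 2: writing translations with symmetric measures.} Let $R_j$ denote reflection of a measure through $\mu_j'$. Then $R_iR_j=\T_{2(\mu_i'-\mu_j')}$, so for every finite signed measure $\nu$,
\begin{equation}\label{eq:reflect}
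\T_{2(\mu_i'-\mu_j')}\nu-\nu=(R_j\nu+R_iR_j\nu)-(\nu+R_j\nu).
\end{equation}
The first bracket is symmetric about $\mu_i'$ and the second about $\mu_j'$. Each has total mass $2\nu(\R^d)$.

Let $a:V\to H$ be the linear map with $a(2v_l)=a^l$. Since $\lambda\perp a^l$, we have $\sum_ja_j^l\mu_j'=v_l$. Thus each $\gamma\in\Gamma$ satisfies $\gamma=2\sum_ja_j(\gamma)\mu_j'$, with $a(\gamma)\in H\cap\Z^k$.

Write $a(\gamma)$ as a sum of differences of standard basis vectors. This expresses $\gamma$ as a sum of steps $2(\mu_i'-\mu_j')$, with indices that do not depend on $\varepsilon$. Telescope each term of \eqref{eq:cob} along these steps, and apply \eqref{eq:reflect} at each step. Collecting terms gives
\[
Q-Q'=\sum_j\rho_j,
\]
where $\rho_j$ is a signed measure symmetric about $\mu_j'$. The supports of the $\rho_j$ are uniformly bounded, and $\|\rho_j\|_{\rm TV}\to0$. By \eqref{eq:first} and the linearity of $a$,
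\[
\rho_j(\R^d)=2\sum_\gamma a_j(\gamma)\nu_\gamma(\R^d)=-\varepsilon\ip{w}{\lambda}a_j^1=w_j'-w_j.
\]

\emph{Step 3: positivity.} Let $h_j=(\T_{\mu_j'}\kappa)*g$. For small $\varepsilon$ all the $w_j'$ are positive, and
\[
P=\sum_jw_j'p_j',\qquad p_j'=\frac{w_jh_j+\rho_j*g}{w_j'}.
\]
Each $p_j'$ is symmetric about $\mu_j'$ and has integral one.

For all $x,y,y'$ we have $g(x-y)\le e^{4\|y-y'\|_1/\sigma}g(x-y')$. Integrate $y$ against $|\rho_j|$ and $y'$ against $\T_{\mu_j'}\kappa$. Both have uniformly bounded supports, so $|\rho_j*g|\le C'\|\rho_j\|_{\rm TV}\,h_j$ everywhere, with $C'$ independent of $\varepsilon$.

Hence $p_j'/h_j\to1$ uniformly, and $0\le p_j'\le\frac32h_j$ for small $\varepsilon$. So $p_j'$ is a probability density with covariance at most $\frac32\cdot\frac58\sigma^2I\preceq\sigma^2I$. This is the required representation.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
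We first find a lattice $\mathcal L$ of covolume one that has no nonzero vector shorter than $\sqrt m/10$, and whose dual satisfies
\begin{equation}\label{eq:dual}
\sum_{\xi\in\mathcal L^*\setminus\{0\}}e^{-16\pi\|\xi\|^2}\le\frac14.
\end{equation}
For $m=1$, take $\mathcal L=\Z$. For $m\ge2$, draw $\mathcal L$ from the invariant probability measure on lattices of covolume one; its dual has the same law. Siegel's mean value theorem \cite{siegel} states that $\E\sum_{y\in\mathcal L\setminus\{0\}}f(y)=\int f$ for every nonnegative integrable $f$.

The ball of radius $\sqrt m/10$ has volume at most $(2\pi e/100)^{m/2}<1/4$. The left side of \eqref{eq:dual} has expectation $4^{-m}\le1/16$. By Markov's inequality each requirement fails with probability at most $1/4$, so a suitable lattice exists.

Let $h(x)=4^{-m}e^{-\pi\|x\|^2/16}$, the Gaussian density with covariance $(8/\pi)I$. Poisson summation and \eqref{eq:dual} give
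\[
\sum_{y\in\mathcal L}h(x+y)=\sum_{\xi\in\mathcal L^*}e^{-16\pi\|\xi\|^2}\cos(2\pi\ip{\xi}{x})\ge\frac34.
\]
The series on the left converges uniformly on a bounded fundamental domain. So for a large enough ball $B$ centered at the origin, the even periodic function $S(x)=\sum_{y\in\mathcal L}(h\one_B)(x+y)$ is at least $1/2$ everywhere.

Put $\kappa=h\one_B/S$. This function is even and compactly supported, and its translates by $\mathcal L$ sum to one. Since $\mathcal L$ has covolume one, $\kappa$ is a probability density. Finally $\kappa\le2h$, so its covariance is at most $(16/\pi)I$.
\end{proof}

\end{document}
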